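# Ball-Proximal Optimization on Linear Programs: Quadratic Lower Bounds with Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant radius $t$ and a start within distance $Rt$ of a minimizer, the exact Euclidean ball-proximal point method minimizes a closed convex function in at most $\lceil R^2\rceil$ steps. Richtárik and Li showed that this bound is asymptotically sharp, using functions with order $R^2$ variables and affine pieces. We show that a linear program with only $(\log R)^{O(\log\log R)}$ variables and inequalities can force $(1-o(1))R^2$ steps. For each fixed $\varepsilon\in(0,1)$, we also prove that the least number of inequalities that can force $R^{2-\varepsilon}$ steps is $\Theta_\varepsilon(\log R)$. Both constructions extend to maxima of affine functions and to least absolute deviations. Size here counts inequalities: the coefficients are unrestricted, and each instance is built for one radius. The main tools are a self-similar trajectory, a recursive nonnegative factorization of its supporting inequalities, and a small linear-programming certificate for the collision bound of a hash family.

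**Keywords:** ball-proximal point method; linear programming; lower bounds; nonnegative rank; extended formulations.

## 1 Introduction

Consider a linear program with $m$ inequalities, written as

$$
\min_{x\in\mathbb R^d} f(x),\qquad f=\langle c,\cdot\rangle+\delta_P,\qquad P=\{x: L_i(x)\le0,\ i=1,\dots,m\}. \tag{1}
$$

The $L_i$ are affine, and $\delta_P$ is zero on $P$ and $+\infty$ elsewhere. The ball-proximal point method (Carmon et al., 2020; Gruntkowska et al., 2025) with radius $t>0$ iterates

$$
x^{k+1}\in\operatorname*{arg\,min}_{\|x-x^k\|\le t}f(x). \tag{BPM}
$$

Let $D_0$ be the distance from $x^0$ to the solution set, and let $N_t$ be the number of steps until a minimizer is reached.

Every closed convex objective with a minimizer satisfies $N_t\le\lceil D_0^2/t^2\rceil$. Richtárik and Li (2026, Theorem 4.5) improve this to $O_d(1+D_0/t)$ in fixed dimension. Their Theorem 4.11 shows that the quadratic bound is nevertheless asymptotically sharp. To force $n$ steps, that example uses $n$ dimensions and $3n$ affine pieces, so its step count is only linear in its size.

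This leaves room for a much better guarantee on problems with few constraints, such as $N_t\le\operatorname{poly}(m)(1+D_0/t)$. We show that no such guarantee holds. Even the leading constant of the quadratic bound is approached with $(D_0/t)^{o(1)}$ inequalities.

**Standing assumptions.** Norms are Euclidean, the minimum is attained, $x^0\in\operatorname{dom}f$, steps are exact, and the sequence stays fixed once it is optimal. Logarithms have base two.

A step is *nonterminal* if its ball contains no minimizer. We use the following description of such a step (Richtárik and Li, 2026, Proposition 1.1 and Lemma 2.1). Its output $x^{k+1}$ is unique, and it is characterized by

$$
\|x^k-x^{k+1}\|=t,\qquad g^k\in\partial f(x^{k+1})\ \text{ for some positive multiple } g^k \text{ of } x^k-x^{k+1}. \tag{2}
$$

Let $\mathcal N(m,R)$ be the largest $N_t$ over all programs (1) with at most $m$ inequalities, in any dimension, and all starts and radii with $D_0\le Rt$.

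**Table 1.** Step counts and instance sizes for $D_0\le Rt$, as $R\to\infty$.

| Steps | Inequalities or affine pieces | See |
|---|---|---|
| $(1-o(1))R^2$ | $O(R^2)$ suffice | Richtárik and Li (2026) |
| $(1-o(1))R^2$ | $(\log R)^{O(\log\log R)}$ suffice | Theorem 1.1 |
| $R^{2-\varepsilon}$, fixed $\varepsilon\in(0,1)$ | $O_\varepsilon(\log R)$ suffice | Theorem 1.2 |
| $R^{2-\varepsilon}$, fixed $\varepsilon\in(0,1)$ | $2(1-\varepsilon)\log R-O(1)$ are needed | Proposition 1.3 |

### 1.1 Sharpness with few inequalities

**Theorem 1.1 (The leading constant).** *There are absolute constants $C$ and $R_0$ such that, for $R\ge R_0$ and $R^{-1/3}\le\varepsilon<1$,*

$$
m\ge\Big(\frac{\log R}{\varepsilon}\Big)^{C\log\log R}\quad\Longrightarrow\quad \mathcal N(m,R)\ge(1-\varepsilon)R^2 .
$$

The choice $\varepsilon=1/\log R$ gives the second row of Table 1. If a small loss in the exponent is allowed, logarithmic size is enough.

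**Theorem 1.2 (The exponent).** *For each $\varepsilon\in(0,1)$ there are $C_\varepsilon$ and $R_\varepsilon$ such that, for $R\ge R_\varepsilon$,*

$$
m\ge C_\varepsilon\log R\quad\Longrightarrow\quad\mathcal N(m,R)\ge R^{2-\varepsilon}.
$$

The proofs are in Appendices B.5 and B.7. In both constructions the minimizer is unique and $P$ is a full-dimensional polytope, so $d<m$. Theorem 1.2 excludes every bound of the form $2^{o(m)}(1+D_0/t)^{2-\varepsilon}$ with fixed $\varepsilon>0$. Its size has the optimal order, by the next estimate.

**Proposition 1.3 (Upper bound).** *For a program (1), and for a maximum of $m$ affine functions,*

$$
N_t\le1+2^{(m+1)/2}D_0/t .
$$

The lower bounds also hold for finite-valued objectives.

**Corollary 1.4 (Finite objectives).** *Each trajectory constructed for Theorems 1.1 and 1.2 is also the BPM trajectory of a maximum of $m+1$ affine functions, and of a sum of $m+1$ absolute values of affine functions. Both objectives have the same unique minimizer as the linear program.*

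These two statements are proved in Appendices B.8 and B.9.

### 1.2 Related work

The closest result is the polyhedral example of Richtárik and Li (2026), which is also the lower bound quoted by Abdikarimova et al. (2026). Carmon et al. (2020) study the best possible algorithm with a ball oracle. Our results concern BPM itself.

Step counts for BPM are tied to the length of self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). For convex gradient paths, Gupta et al. (2021) give length ratios between $\Omega(\sqrt d)$ and $e^{O(d\log d)}$. We also recall an informal announcement by S. Bubeck of curves with length exponential in $d$, based on unpublished work with O. Angel, T. Merchán Rodríguez and F. Nazarov. We use nothing from it and claim no novelty for exponential length itself. Our task is to make almost every step nearly as unproductive as the squared-distance bound permits, with few inequalities in total.

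Small programs with exponentially many pivots or breakpoints are classical (Klee and Minty, 1972; Gärtner et al., 2012; Black, 2024). Such counts do not bound $N_t$ from below, since one ball can contain many breakpoints. We borrow the device of flattening coordinates from the latter two papers. Widely separated coefficient scales appear in the interior-point lower bound of Allamigeon et al. (2018).

The passage from nonnegative factorizations to small programs is due to Yannakakis (1991). Our hash family is multilinear evaluation, analyzed as in the tree hashing of Wegman and Carter (1981) and the Schwartz–Zippel lemma (Schwartz, 1980). Section 5 reuses coordinates at distant scales, following Assouad (1983), with a correction term modeled on the Heisenberg group law.

## 2 From polygons to linear programs

Let $V\subset[0,1]$ be finite and contain $0$ and $1$. An *edge* is a pair $e=(e^-,e^+)$ of consecutive points, and $|e|=e^+-e^-$. A map $y:V\to\mathbb R^q$ defines a polygon, which BPM will traverse from $y(1)$ to $y(0)$. Set

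$$
\Psi_e(v)=\frac{\langle y(e^+)-y(e^-),\,y(v)\rangle}{|e|},\qquad A_e=\Psi_e-\Psi_e(e^-).
$$

The squared length of the edge in the polygon is $|e|A_e(e^+)$.

Let $F:V\to\mathbb R$ be strictly increasing. It will give the objective values. For a function $G$ with $G(e^-)=0<G(e^+)$, define the *slack*

$$
S_e[G]=c_e\,(F-F(e^-))-G,\qquad c_e=\frac{G(e^+)}{F(e^+)-F(e^-)} .
$$

It vanishes at both ends of $e$. Nonnegativity of $S_e[A_e]$ is the subgradient inequality for a positive multiple of the edge direction. Imposing these inequalities separately would cost one constraint per edge, so we derive them all from a short common list.

**Definition 2.1 (Nonnegative rank).** For a family $\mathcal G$ of functions on a finite set, $\operatorname{rk}_+\mathcal G$ is the least number of nonnegative functions, called *generators*, whose conic hull contains $\mathcal G$.

This rank is subadditive under unions and sums of families. It does not increase under composition with a fixed map or multiplication by a fixed nonnegative function.

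**Proposition 2.2 (Realization).** *Suppose that $y(0)=0$, $\|y(1)\|=1$, every edge length is a positive integer multiple of $t$, and the total length is $Nt$. If $\operatorname{rk}_+\{S_e[A_e]\}_e\le s$ for some strictly increasing $F$, then*

$$
\mathcal N(3s+2q+3,R)\ge N\qquad\text{for every }R>1/t .
$$

*The instance is a full-dimensional polytope with a unique minimizer.*

The proof is in Appendix B.1.

## 3 A self-similar trajectory

### 3.1 Vertices and edges

Fix positive integers $u,\kappa,\ell$ such that $\kappa\ge2$ and $u$ divides both $\kappa$ and $\ell$. Put

$$
b=\kappa^2,\qquad a=1+\frac7u,\qquad \alpha=\frac3{u+7},\qquad\lambda=a\kappa\in\mathbb N,\qquad B=\max\{1,\ell^2-1\}.
$$

Choose $\nu\in[0,1)$ with $(1-\nu)B^{-2}+\nu B^{-1}=\ell^{-2}$. Define

$$
\tau_i(v)=\frac{i-1+\alpha+v/a}{b},\qquad V_0=\{0,\tfrac1B,\dots,1\},\qquad V_k=\{0,1\}\cup\bigcup_{i=1}^b\tau_i(V_{k-1}).
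$$

Thus each of $b$ equal cells of $[0,1]$ holds a copy of $V_{k-1}$. The margins to its left and right are in the ratio $3:4$, which will make all edge lengths commensurable.

For $k\ge1$, *block* $i$ of $V_k$ is $\tau_i(V_{k-1})$. Blocks $0$ and $b+1$ are $\{0\}$ and $\{1\}$. Let $\iota(v)$ be the block of $v$. Define $\sigma:V_k\to V_{k-1}$ by $\sigma(\tau_iv)=v$ and $\sigma(0)=\sigma(1)=0$.

The edges of $V_0$ are *base edges*. An edge of $V_k$, $k\ge1$, is either a *gap* between consecutive blocks or the image $\tau_ie$ of an edge of $V_{k-1}$. Base edges and gaps are *primitive*. An edge has *depth* $j$ if it is the image of a primitive edge under $j$ of the maps $\tau_i$.

### 3.2 The polygon

For $1\le i\le b$, let

$$
W_i(v)=\min\{1,\max\{0,bv-i+1\}\},\qquad \Theta^{(b)}(v)=b^{-1/2}\big(W_i(v)-v\big)_{i=1}^b .
$$

Then $\sum_iW_i(v)=bv$, and $\Theta^{(b)}$ vanishes at $0$ and $1$. Define $W_i^{(B)}$ and $\Theta^{(B)}$ in the same way with $B$ cells.

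The length-$l$ address of $v$ is the word $\operatorname{ad}_l(v)=(\iota(v),\dots,\iota(\sigma^{l-1}v))$. Fix $n\ge0$. A *tag system* assigns a unit vector $\Phi(\omega)$ to each word of length at most $n$ over $\{0,\dots,b+1\}$. Its kernel $K(\omega,\omega')=\langle\Phi(\omega),\Phi(\omega')\rangle$ is required to satisfy

$$
K(i\omega,i\omega')=K(\omega,\omega')\qquad\text{for words of equal length.} \tag{3}
$$

The trivial system is $\Phi\equiv1$. For $k\le n$ and $v\in V_k$, define

$$
y_k(v)=\Big(v,\ \big(\lambda^{-l}\,\Theta_l(\sigma^lv)\otimes\Phi(\operatorname{ad}_lv)\big)_{l=0}^k\Big), \tag{4}
$$

where $\Theta_l=\Theta^{(b)}$ for $l<k$ and $\Theta_k=\sqrt\nu\,\Theta^{(B)}$. Then $y_k(0)=0$ and $\|y_k(1)\|=1$. For an edge of $V_k$, the functions $\Psi_e$ and $A_e$ refer to $y_k$.

**Lemma 3.1 (Geometry of the polygon).**

*(i) An edge $e$ of depth $j$ satisfies*

$$
\Psi_e(v)=v+\sum_{l=0}^ja^{-l}\,\theta_{e,l}(\sigma^lv)\,K(\operatorname{ad}_le^-,\operatorname{ad}_lv). \tag{5}
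$$

*The $\theta_{e,l}$ belong to a fixed list of at most $2b+1+B$ functions with values in $[-1,1]$. Moreover, $\theta_{\tau_ie,0}(v)=W_i(v)-v$.*

*(ii) For the gap from block $i$ to block $i+1$, the function $\Psi_e$ is $W_1$ if $i=0$, is $\frac47W_i+\frac37W_{i+1}$ if $0<i<b$, and is $W_b$ if $i=b$. Every primitive edge has $A_e(e^+)>0$ and $A_e(v)<0$ for $v<e^-$.*

*(iii) On block $i$, we have $A_{\tau_ie}=a^{-1}A_e\circ\sigma$. Also $\Psi_{\tau_ie}(\tau_ie^-)\ge\alpha$. With trivial tags, on all blocks,*

$$
A_{\tau_ie}=W_i-\alpha-a^{-1}\sigma+a^{-1}A_e\circ\sigma. \tag{6}
$$

*(iv) Every edge length of $y_n$ is a positive integer multiple of $t=1/(\ell\lambda^n)$. There are at least $b^nB$ edges.*

The proof is in Appendix B.2.

### 3.3 Choosing the objective values

The next proposition lets all $b$ copies share one set of generators. As a result, the rank grows additively from one generation to the next, while the number of edges is multiplied by $b$.

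**Proposition 3.2 (Sharing generators).** *For every $k\le n$ and every edge $e$ of $V_k$, let $G_e$ be a function on $V_k$. Suppose there are $q\ge1$ and $\delta>0$ such that the following hold on each $V_k$.*

*(a) The functions $G_e$ span a space of dimension at most $q$.*

*(b) For primitive $e$, we have $G_e(e^-)=0<G_e(e^+)$ and $G_e(v)<0$ for $v<e^-$.*

*(c) For $k\ge1$, we have $G_{\tau_ie}=a^{-1}G_e\circ\sigma$ on block $i$.*

*(d) For $k\ge1$, we have $\operatorname{rk}_+\{(-G_{\tau_ie}-\delta)\mathbf 1[\iota<i]\}_{i,e}\le q$.*

*Then some strictly increasing $F$ on $V_n$ satisfies*

$$
\operatorname{rk}_+\{S_e[G_e]\}_e\le B+O(nbq),
$$

*with an absolute implied constant.*

The proof is in Appendix B.3.

## 4 Approaching the leading constant

The polygon has at least $b^nB$ steps, while $1/t^2=a^{2n}b^n\ell^2$. To approach the quadratic bound we therefore need $a^n$ close to one, which makes the margin $\alpha$ small. In (5), the interaction between different copies must stay below this margin. Orthogonal tags would achieve that, but they need about $b^n$ dimensions. Nearly orthogonal tags need far fewer. Condition (d), however, also requires a small nonnegative factorization proving that they are nearly orthogonal.

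Let $p$ be prime and $h\ge1$. View a string $\omega\in\mathbb F_p^{\{0,1\}^h}$ as the multilinear polynomial $\omega[r]=\sum_J\omega_Jr_1^{J_1}\cdots r_h^{J_h}$. Set

$$
\Phi(\omega)=p^{-h/2}\big(\mathbf 1[\omega[r]=\xi]\big)_{r\in\mathbb F_p^h,\ \xi\in\mathbb F_p},\qquad K(\omega,\omega')=\Pr_r\big(\omega[r]=\omega'[r]\big), \tag{7}
$$

where $r$ is uniform.

**Lemma 4.1 (A small certificate for the collision bound).** *Fix a position $J$. The functions*

$$
\omega'\longmapsto\mathbf 1[\omega'_J=\omega_J]+\frac hp-K(\omega,\omega'),
$$

*indexed by all strings $\omega$, have nonnegative rank at most $2p^{h+1}$.*

The proof is in Appendix B.4. The bound should be compared with the number of strings, which is $p^{2^h}$.

If $p\ge b+2$ and $2^h\ge n$, order the positions and pad each word with leading zeros. Since $K$ depends only on $\omega-\omega'$, formula (7) then defines a tag system. Theorem 1.1 follows by applying Proposition 3.2 to $G_e=A_e$ with these tags.

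## 5 Logarithmically many inequalities

For Theorem 1.2 we take $u=\ell=1$ and trivial tags, so $a=8$. The polygon has order $n$ coordinates for fixed $b$. Even with $q$ of order $n$, Proposition 3.2 would give order $n^2$ generators. We remove the extra factor by majorizing the functions $A_e$ by functions from a space whose dimension does not depend on $n$.

**Lemma 5.1 (Majorants of bounded dimension).** *Let $u=\ell=1$ and $\Phi\equiv1$. There is $C_b$, depending only on $b$, with the following property. For every $n\ge1$, there are functions $G_e$ satisfying the hypotheses of Proposition 3.2 with $q=C_b$ such that, on $V_n$,*

$$
G_e(e^+)=A_e(e^+),\qquad \operatorname{rk}_+\{G_e-A_e\}_e\le C_b\,n .
$$

The proof is in Appendix B.6. Since

$$
S_e[A_e]=S_e[G_e]+(G_e-A_e), \tag{8}
$$

the slacks of the polygon then have nonnegative rank $O_b(n)$.

## 6 Discussion

On a linear program, BPM takes at most $R^{1+o(1)}$ steps when $m=o(\log R)$. A sufficiently large multiple of $\log R$ inequalities permits any exponent below two. With $(\log R)^{O(\log\log R)}$ inequalities, the worst case is asymptotically the same as over all closed convex functions.

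We do not determine the least size that forces $(1-o(1))R^2$ steps. Our bounds place it between $2\log R-O(1)$ and $(\log R)^{O(\log\log R)}$. The only factor in our construction that is not polylogarithmic is the number $p^h$ of hash keys.

We make no claim about bit length. A wide range of objective gaps is unavoidable: by Richtárik and Li (2026, Theorem 3.4), $k$ nonterminal steps reduce the gap by a factor of at least $\exp(2k^2/R^2)$.

# Appendix

## A Auxiliary result

**Lemma A.1 (Uniformly positive functions).** *Let $\mathcal L$ be a space of functions on a finite set, with dimension at most $q\ge1$. For $0<c\le c'$,*

$$
\operatorname{rk}_+\{\phi\in\mathcal L:c\le\phi\le c'\}\le(2qc'/c+3)^q .
$$

*Proof.* Choose a basis of $\mathcal L$ that maximizes the absolute determinant among tuples of functions with supremum norm one. By Cramer's rule, every coordinate of $\phi$ has absolute value at most $\|\phi\|_\infty\le c'$. Round each coordinate up or down to a multiple of $c/q$. Every resulting function is within $c$ of $\phi$, so it is nonnegative, and $\phi$ is a convex combination of these functions. Each rounded coordinate takes at most $2qc'/c+3$ values. ∎

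## B Proofs

### B.1 Proof of Proposition 2.2

*The polytope.* Let $\beta=(\beta_1,\dots,\beta_s)$ list the generators, and put $z(v)=(y(v),F(v),\beta(v))$. Let $Q$ consist of the points $z=(y,F,\beta)$ in the affine hull of $\{z(v):v\in V\}$ that satisfy

$$
\beta\ge0,\qquad F\le F(1),\qquad\|z-z(0)\|_\infty\le T\,(F-F(0)).
$$

Choose $T$ so large that every $z(v)$ belongs to $Q$. These are $3s+2q+3$ inequalities. They define a polytope that is full-dimensional in the affine hull, and $z(0)$ is the unique minimizer of the coordinate $F$ on it.

The expression of $S_e[A_e]$ as a nonnegative combination of the generators is an affine identity in $z(v)$. It therefore holds on the affine hull. Hence

$$
c_e(F-F(e^-))-|e|^{-1}\langle y(e^+)-y(e^-),y-y(e^-)\rangle\ge0\quad\text{on }Q,
$$

with equality on the segment $[z(e^-),z(e^+)]$. For $\bar z$ on that segment and $z\in Q$, it follows that

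$$
F\le\bar F\quad\Longrightarrow\quad\langle y(e^+)-y(e^-),y-\bar y\rangle\le0. \tag{9}
$$

Give the affine hull the Euclidean metric induced by $\|z\|_\eta^2=\|y\|^2+\eta^2(F^2+\|\beta\|^2)$. In orthonormal coordinates, minimizing $F$ over $Q$ is a program (1), up to an additive constant. Let $z^k_\eta$ be its BPM iterates from $z(1)$.

*The trajectory.* For $0\le k\le N$, let $\bar z^k$ be the point of the lifted polygon reached from $z(1)$ after the $y$-component has traveled length $kt$. Consecutive points lie on a common edge, because edge lengths are multiples of $t$. We show by induction that $y^k_\eta\to\bar y^k$ as $\eta\downarrow0$. This is clear for $k=0$.

Assume it for some $k<N$, and let $z$ be a cluster point of $z_\eta^{k+1}$. Then $\|y-\bar y^k\|\le t$. For fixed $\theta\in(0,1)$, the point $(1-\theta)z^k_\eta+\theta\bar z^{k+1}$ lies in $Q$. Since $Q$ is bounded, its distance from $z^k_\eta$ tends to $\theta t<t$. Exact minimization gives

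$$
F\le(1-\theta)F(1)+\theta\bar F^{k+1}.
$$

Letting $\theta\uparrow1$ and applying (9), we get $\langle\bar y^k-\bar y^{k+1},y-\bar y^{k+1}\rangle\le0$. Therefore

$$
t^2\ge\|y-\bar y^k\|^2\ge t^2+\|y-\bar y^{k+1}\|^2 .
$$

Thus $y=\bar y^{k+1}$, and compactness of $Q$ completes the induction.

Since $\|\bar y^{N-1}\|=t$, the iterate $z_\eta^{N-1}$ is not optimal for small $\eta$. Hence $N_t\ge N$. Finally, $D_0=\|z(1)-z(0)\|_\eta\to1<Rt$. ∎

### B.2 Proof of Lemma 3.1

(i) For $0\le s<s'\le1$, the identity $\sum_i(W_i(v)-v)=0$ gives

$$
\frac{\langle\Theta^{(b)}(s')-\Theta^{(b)}(s),\Theta^{(b)}(v)\rangle}{s'-s}=\sum_i\pi_iW_i(v)-v, \tag{10}
$$

where $\pi_i$ is the fraction of $[s,s']$ lying in cell $i$. The same holds with $B$ cells.

Let $e$ have depth $j$. For $l>j$, both $\sigma^le^\pm$ lie in $\{0,1\}$, so component $l$ of (4) vanishes at both endpoints. For $l\le j$, the endpoints have the same length-$l$ address, and $\sigma^le^+-\sigma^le^-=(ab)^l|e|$. Since $\lambda^{-2l}(ab)^l=a^{-l}$, formula (5) holds with

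$$
\theta_{e,l}(v)=\frac{\langle\Theta_l(\sigma^le^+)-\Theta_l(\sigma^le^-),\Theta_l(v)\rangle}{\sigma^le^+-\sigma^le^-}.
$$

By (10), these functions take values in $[-1,1]$. For $l<j$ the interval lies in a single cell $i$, and the function is $W_i(v)-v$. For $l=j$ it is determined by one of the $b+1$ gaps or one of the $B$ base edges.

(ii) The gap formulas follow from (10) and the $3:4$ margins. The $i$th base edge has $\Psi_e(v)=(1-\nu)v+\nu W_i^{(B)}(v)$. All these functions are nonnegative and nondecreasing. They increase strictly across $e$, and also just to the left of $e^-$ when $e^->0$.

(iii) We have $\theta_{\tau_ie,l+1}=\theta_{e,l}$. If $\iota(v)=i$, or if the tags are trivial, then (3) and (5) give

$$
\Psi_{\tau_ie}(v)=W_i(v)+a^{-1}\big(\Psi_e(\sigma v)-\sigma v\big).
$$

On block $i$, we have $W_i=\alpha+\sigma/a$, so $\Psi_{\tau_ie}=\alpha+a^{-1}\Psi_e\circ\sigma$ there. Induction from the primitive edges gives $\Psi_e(e^-)\ge0$, and hence $\Psi_{\tau_ie}(\tau_ie^-)\ge\alpha$. Subtracting the value at $\tau_ie^-$ proves both identities for $A_{\tau_ie}$.

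(iv) Squared lengths equal $|e|A_e(e^+)$. A base edge has length $1/\ell$ by the choice of $\nu$. By (ii), a gap has length $3$, $5$ or $4$ times $1/(\kappa(u+7))=1/(u\lambda)$. By (iii), applying $\tau_i$ divides a squared length by $a^2b=\lambda^2$.

Thus each image of a base edge in $V_n$ has length $t$, and there are $b^nB$ of them. The depth-$j$ image of a gap has length $3$, $5$ or $4$ times $(\ell/u)\lambda^{n-j-1}t$, where $j\le n-1$. ∎

### B.3 Proof of Proposition 3.2

Write $S_e=S_e[G_e]$. By (b) and (c), every edge has $G_e(e^-)=0<G_e(e^+)$.

Call $F$ *$\rho$-separated* if $F(0)=1$ and $F(e^+)\ge\rho F(e^-)$ on every edge, where $\rho>1$. For such $F$,

$$
c_eF(e^-)\le\frac{G_e(e^+)}{\rho-1},\qquad c_e(F(v)-F(e^-))\ge\rho\,G_e(e^+)\quad(v>e^+).
$$

The sets $V_0,\dots,V_n$ are finite. By (b), we can therefore fix $\rho$ so that every $\rho$-separated $F$ on any of them satisfies

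$$
c_eF(e^-)\le\delta/2\ \text{ for all edges},\qquad S_e\ge0\ \text{ for primitive edges}. \tag{11}
$$

On $V_0$, take $F_0(j/B)=\rho^j$. Its $B$ slacks serve as their own generators. Given a $\rho$-separated $F_{k-1}$, set

$$
F_k=M^{2\iota}\,F_{k-1}\circ\sigma .
$$

This function is $\rho$-separated once $M^2\ge\rho F_{k-1}(1)$. We show that, for large $M$, the rank increases by $O(bq)$. The $b+1$ gap slacks are nonnegative, and we add them as generators.

Consider an edge $e'=\tau_ie$. Then $c_{e'}=a^{-1}M^{-2i}c_e$. On block $j$, the function $S_{e'}-a^{-1}M^{\iota-i}S_e\circ\sigma$ agrees with

$$
T_j=a^{-1}c_e\big(M^{2(j-i)}F_{k-1}\circ\sigma-F_{k-1}(e^-)\big)-G_{e'}-a^{-1}M^{j-i}S_e\circ\sigma .
$$

By (c), $T_i$ vanishes on block $i$. Consequently,

$$
\begin{aligned}
S_{e'}={}&a^{-1}M^{\iota-i}S_e\circ\sigma+(-G_{e'}-\delta)\mathbf 1[\iota<i]\\
&+\sum_{j<i}(T_j+G_{e'}+\delta)\mathbf 1[\iota=j]+\sum_{j>i}T_j\mathbf 1[\iota=j].
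\end{aligned} \tag{12}
$$

For the first term, replace each old generator $\beta$ by the single function $M^\iota\beta\circ\sigma$. These functions serve every $i$. The second term needs at most $q$ generators by (d).

For the two sums, let $\mathcal L$ be spanned by $1$, $F_{k-1}\circ\sigma$, all $G_{e'}$ and all $G_e\circ\sigma$. It has dimension at most $2q+2$, contains every $T_j$, and does not depend on $M$. As $M\to\infty$, we have the following limits in $\mathcal L$:

$$
\begin{aligned}
T_j+G_{e'}+\delta&\to\delta-a^{-1}c_eF_{k-1}(e^-)&&(j<i),\\
M^{-2(j-i)}T_j&\to a^{-1}c_e\,F_{k-1}\circ\sigma&&(j>i).
\end{aligned}
$$

The first limit is a positive constant by (11).

Choose a basis $(\xi_l)$ of $\mathcal L$ with $|\xi_l|\le1$. The functions $1\pm\xi_l$ and $F_{k-1}\circ\sigma\pm\xi_l$ are nonnegative. Their conic hull contains both limits in its interior relative to $\mathcal L$. There are finitely many triples $(e,i,j)$, so one large $M$ puts all the functions on the left in this cone. Multiplying by the block indicators gives at most $4(2q+2)(b+2)$ generators for the two sums in (12). Induction on $k$ proves the claim. ∎

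### B.4 Proof of Lemma 4.1

Substitute values for $r_1,\dots,r_l$ in the polynomial $\omega$. Let $U_l(\omega)$ be the resulting coefficient of $r_{l+1}^{J_{l+1}}\cdots r_h^{J_h}$. Then $U_0(\omega)=\omega_J$ and $U_h(\omega)=\omega[r]$.

We can write $U_l=X_l+r_lY_l$, where $X_l$ and $Y_l$ are linear forms in $\omega$ that depend only on $r_1,\dots,r_{l-1}$. One of these two forms is $U_{l-1}$.

Fix $r_1,\dots,r_{l-1}$ and consider

$$
\mathbf 1[U_{l-1}(\omega-\omega')=0]+\frac1p-\Pr_{r_l}\big(U_l(\omega-\omega')=0\big).
$$

This quantity is nonnegative, since a nonzero affine function has at most one root. For fixed $\omega$, it depends on $\omega'$ only through the pair $(X_l(\omega'),Y_l(\omega'))$. It is therefore a nonnegative combination of the $p^2$ indicators of the values of that pair. These indicators do not depend on $\omega$.

Put $P_l=\Pr_r(U_l(\omega-\omega')=0)$. Averaging over $r_1,\dots,r_{l-1}$ shows that the functions $P_{l-1}+1/p-P_l$ have nonnegative rank at most $p^{l+1}$. Their sum over $l=1,\dots,h$ is the function in the lemma, and $\sum_{l=1}^hp^{l+1}\le2p^{h+1}$. ∎

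### B.5 Proof of Theorem 1.1

*Parameters.* Take $u=\kappa=\lceil20\varepsilon^{-1}\log R\rceil$, so that $b=u^2$ and $\lambda=u+7$. Since $\varepsilon\ge R^{-1/3}$, we have $u^2<R$ for large $R$. Let $n\ge0$ be the largest integer with $u^2\lambda^n<R$. Let $\ell$ be the largest multiple of $u$ with $\ell\lambda^n<R$. Then

$$
n\le\log R,\qquad u^2\le\ell<\lambda u^2,\qquad\frac R{1+1/u}\le\ell\lambda^n<R .
$$

It follows that

$$
b^nB=a^{-2n}(1-\ell^{-2})(\ell\lambda^n)^2\ge\Big(1-\frac{14n+3}{u}\Big)R^2\ge(1-\varepsilon)R^2. \tag{13}
$$

Let $h=\lceil\log\log R\rceil$, and choose a prime $p\in[u^4,2u^4]$. Then $2^h\ge n$, $p\ge b+2$ and $nh/p\le u^{-2}\le\alpha/2$. Use the tags (7). The polygon $y_n$ has $1+(nb+B)p^{h+1}$ coordinates.

*The hypotheses of Proposition 3.2.* Take $G_e=A_e$ and $\delta=\alpha/2$. Each $A_e$ is an affine function of the polygon's coordinates, which bounds the dimension in (a). Conditions (b) and (c) are in Lemma 3.1.

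For (d), let $e'=\tau_ie$ have depth $j$, and write $K_l(v)=K(\operatorname{ad}_le'^-,\operatorname{ad}_lv)$. On $\{\iota<i\}$ we have $W_i=0$. There, (5) gives

$$
-A_{e'}-\delta=\Big(\Psi_{e'}(e'^-)-\delta-\frac{jh}p\Big)+\sum_{l=1}^j\Big(\frac hp-K_l\Big)+\sum_{l=1}^j\big(1-a^{-l}\theta_{e',l}\circ\sigma^l\big)K_l .
$$

We treat the three terms in turn, for fixed $i$.

- The first term is a nonnegative constant, by Lemma 3.1(iii) and $nh/p\le\alpha/2$.
- In the second, the two addresses differ in their first letter. After padding, the position of that letter depends only on $l$. Lemma 4.1 gives $2p^{h+1}$ generators for each $l$.
- In the third, $K_l$ is a nonnegative combination of the $p^{h+1}$ functions $v\mapsto\mathbf 1[(\operatorname{ad}_lv)[r]=\xi]$. The other factor is nonnegative and, for each $l$, has at most $2b+1+B$ possible forms. Their products serve as generators.

Multiply these generators by $\mathbf 1[\iota<i]$ and take the union over $i$. Conditions (a) and (d) then hold with

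$$
q=O\big((n+1)\,b\,(b+B)\,p^{h+1}\big)=u^{O(h)} .
$$

*Conclusion.* Proposition 3.2 gives slacks of nonnegative rank $u^{O(h)}$. By Lemma 3.1(iv), Proposition 2.2 applies with $1/t=\ell\lambda^n<R$ and $N\ge b^nB$. It produces a program with

$$
u^{O(h)}=(\varepsilon^{-1}\log R)^{O(\log\log R)}
$$

inequalities, and (13) gives the step count. ∎

### B.6 Proof of Lemma 5.1

Here $a=8$, $\alpha=3/8$, and $V_0=\{0,1\}\subset V_1\subset\cdots$. The maps $\iota$ and $\sigma$ are defined on $V=\bigcup_kV_k$, and $\sigma^2(V_1)=\{0\}$. A *step function* is a function of $\iota$. Put $\gamma=1/(112b)$. We define each $G_e$ on all of $V$ and then restrict it.

*Step 1: majorants made of step functions.* For $1\le i\le b$, let $\phi_i$ equal $-1/4$, $0$ and $3/4$ on $\{\iota<i\}$, $\{\iota=i\}$ and $\{\iota>i\}$, respectively. Then (6) becomes

$$
A_{\tau_ie}=\phi_i+\tfrac18A_e\circ\sigma-\tfrac18(1+\sigma)\mathbf 1[\iota\ne i]. \tag{14}
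$$

Let $\chi$ be the step function with $\chi(0)=0$, $\chi(1)=1$, and value $1-1/(4b)$ elsewhere. Every $v\in V\setminus\{0,1\}$ satisfies $v\le1-1/(2b)$, so $\chi(v)-v\ge1/(4b)$.

Let $e$ be the gap from block $i$ to block $i+1$. Put $s=1/14$ if $0<i<b$, and $s=1/8$ otherwise. The first row below follows from Lemma 3.1(ii). The second defines a step function $\phi_e$.

| | $\iota<i$ | $\iota=i$ | $\iota=i+1$ | $\iota>i+1$ |
|---|---|---|---|---|
| $A_e$ | $\le-2/7$ | $=s\sigma-s\sigma(e^-)$ | $\le A_e(e^+)+s\sigma$ | $\le1$ |
| $\phi_e$ | $-1/4$ | $-s\sigma(e^-)$ | $A_e(e^+)$ | $9/8$ |

Set $\psi_e=\phi_e+s\,\chi\circ\sigma$. Since $s/(4b)\ge2\gamma$ and $0<A_e(e^+)\le1/2$, the table gives

$$
\begin{gathered}
|\psi_e|\le\tfrac54,\qquad\psi_e(e^\pm)=A_e(e^\pm),\qquad\psi_e(v)\le-2\gamma\ \ (v<e^-),\\
\psi_e\ge A_e\ \text{ on }V_1,\qquad\psi_e\ge A_e+2\gamma\ \text{ off }V_1 .
\end{gathered} \tag{15}
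$$

For the base edge, set $\psi_e=\chi$. This agrees with $A_e$ on $V_0$.

*Step 2: compression.* We construct functions $G_e$ in a space $\Xi$ of dimension $O_b(1)$ such that

$$
|G_e-\psi_e|\le\gamma,\qquad G_e=\psi_e\text{ on }V_1\qquad(e\text{ primitive}), \tag{16}
$$

$$
G_{\tau_ie}=\phi_i+\tfrac18G_e\circ\sigma+E_{i,e},\qquad|E_{i,e}|\le\gamma,\qquad E_{i,e}=0\text{ on block }i. \tag{17}
$$

Let $\mu=8^{-1/2}$, and fix an integer $w\ge2$ with $24\mu^w\le\gamma$. For a step function $\varphi$, write $\hat\varphi=\varphi-\varphi(0)$ and define

$$
Z_j\varphi=\sum_{l\ge0,\ l\equiv j\ (\mathrm{mod}\ w)}\mu^l\,\hat\varphi\circ\sigma^l,\qquad U\varphi=Z_0\varphi-\hat\varphi .
$$

There are only $w$ different operators $Z_j$, and

$$
Z_{j+1}\varphi=\mu\,(Z_j\varphi)\circ\sigma+\mathbf 1[w\mid j+1]\,\hat\varphi. \tag{18}
$$

Let $\zeta_0$ equal $U\phi_i$ on block $i$ for $1\le i\le b$, and vanish at $0$ and $1$. Put

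$$
\zeta=\sum_{l\ge0}\mu^{2l}\zeta_0\circ\sigma^l=\zeta_0+\mu^2\zeta\circ\sigma .
$$

All step functions used below satisfy $|\hat\varphi|\le2$. Hence $|U\varphi|\le4\mu^w$ and $|\zeta|\le5\mu^w$. Both $U\varphi$ and $\zeta$ vanish on $V_1$.

Assign a finite list $(\varphi_0,\varphi_1,\dots)$ of step functions to each edge. The base edge gets $(\chi)$, and a gap gets $(\phi_e,8s\chi)$. The list of $\tau_ie$ is the list of $e$ with $\phi_i$ placed in front. Define

$$
Y_e=\sum_j\mu^jZ_j\varphi_j-\zeta,\qquad G_e=Y_e-Y_e(e^-).
$$

Every $G_e$ lies in the span $\Xi$ of $1$, $\zeta$ and the ranges of the $Z_j$. Thus $\dim\Xi\le2+w(b+2)$.

For primitive $e$, with $\varphi_1=0$ for the base edge, (18) gives

$$
Y_e=\psi_e-\varphi_0(0)+\big[U\varphi_0+\mu^2(U\varphi_1)\circ\sigma-\zeta\big].
$$

The bracket vanishes on $V_1$ and has absolute value at most $10\mu^w$. Since $\psi_e(e^-)=0$, this proves (16).

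For a general edge $e$ with list $(\varphi_j)$, equation (18) gives

$$
Y_{\tau_ie}=\hat\phi_i+\mu^2Y_e\circ\sigma+\Big[U\phi_i-\zeta_0+\sum_{j:\ w\mid j+1}\mu^{j+1}\hat\varphi_j\Big].
$$

This bracket has absolute value at most $12\mu^w$. It is constant on block $i$, because its first two terms cancel there and the sum is a step function. Subtracting the value at $\tau_ie^-$ proves (17).

*Step 3: the hypotheses of Proposition 3.2.* Condition (a) holds because $G_e\in\Xi$. Condition (b) follows from (15) and (16), and (c) follows from (17). Induction on depth gives $G_e(e^+)=A_e(e^+)$ and $|G_e|\le3/2$. On $\{\iota<i\}$ we therefore have

$$
G_{\tau_ie}\le-\tfrac14+\tfrac3{16}+\gamma\le-\tfrac1{32}.
$$

Take $\delta=1/64$. On this set, the functions $-G_{\tau_ie}-\delta$ are restrictions of elements of $\Xi$ with values in $[1/64,3/2]$. Lemma A.1, applied for each $i$, gives (d) with a bound depending only on $b$.

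*Step 4: the differences.* Let $H_e=G_e-A_e$. For the base edge, $H_e=0$ on $V_0$. For gaps, $H_e\ge0$ by (15) and (16). By (14) and (17),

$$
H_{\tau_ie}=\tfrac18H_e\circ\sigma+\big[\tfrac18(1+\sigma)\mathbf 1[\iota\ne i]+E_{i,e}\big].
$$

The bracket vanishes on block $i$ and takes values in $[1/16,1/2]$ elsewhere. For fixed $i$, equation (17) places it in a space of dimension at most $2\dim\Xi+1$. Apply Lemma A.1 on the complement of block $i$ and extend the generators by zero. This gives $O_b(1)$ generators for all the brackets.

Passing from $V_{k-1}$ to $V_k$ thus adds these generators and the $b+1$ gap functions $H_e$. Hence $\operatorname{rk}_+\{H_e\}_e=O_b(n)$ on $V_n$. ∎

### B.7 Proof of Theorem 1.2

Take $u=\ell=1$ and trivial tags. Fix $\kappa$ so large that $\vartheta=2\log\kappa/\log(8\kappa)>2-\varepsilon$. Let $n$ be the largest integer with $(8\kappa)^n<R$.

Lemma 5.1, Proposition 3.2 and (8) give an $F$ for which the slacks $S_e[A_e]$ have nonnegative rank $O_\kappa(n)$. The polygon has $2+nb$ coordinates. Proposition 2.2 and Lemma 3.1(iv) then yield a program with $O_\kappa(\log R)$ inequalities, $D_0\le Rt$, and

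$$
N_t\ge\kappa^{2n}\ge\Big(\frac R{8\kappa}\Big)^{\vartheta}.
$$

For large $R$, the right-hand side is at least $R^{2-\varepsilon}$. ∎

### B.8 Proof of Proposition 1.3

Let $p^k$ be the element of least norm in $\partial f(x^k)$. The subdifferential is determined by the active constraints or pieces, so $\|p^k\|$ takes at most $2^m$ values.

On a nonterminal step, (2) and monotonicity of $\partial f$ give $\langle p^k-g^k,g^k\rangle\ge0$. Hence

$$
\|p^{k+1}\|^2\le\|g^k\|^2\le\|p^k\|^2-\|p^k-g^k\|^2 .
$$

Fewer than $2^m$ steps decrease $\|p^k\|$ strictly. Every other nonterminal step has $p^k=g^k=p^{k+1}$, so consecutive steps of this second kind have the same direction.

The nonterminal trajectory therefore splits into at most $2^{m+1}$ straight segments $[x^j,x^l]$. On each, $x^j-x^l$ is a positive multiple of a subgradient at $x^l$. For the minimizer $x^\star$ nearest to $x^0$, this implies

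$$
\|x^j-x^l\|^2\le\|x^j-x^\star\|^2-\|x^l-x^\star\|^2 .
$$

The squared segment lengths thus sum to at most $D_0^2$. Cauchy–Schwarz gives $(N_t-1)t\le2^{(m+1)/2}D_0$. ∎

### B.9 Proof of Corollary 1.4

Consider the subgradients in (2) along the finite trajectory, together with the zero subgradient at the minimizer. Each has the form $c+\sum_i\pi_i\nabla L_i$, with $\pi\ge0$ supported on the active constraints. Choose $\Lambda$ larger than all the sums $\sum_i\pi_i$, and set

$$
f_1(x)=\langle c,x\rangle+\Lambda\max\{0,L_1(x),\dots,L_m(x)\}.
$$

Each of these vectors is also a subgradient of $f_1$ at the same point. The multipliers at the minimizer give

$$
f_1\ge\min f+\Big(\Lambda-\sum_i\pi_i\Big)\max\{0,L_1,\dots,L_m\}.
$$

Since $f_1=f$ on $P$, the two functions have the same unique minimizer. By (2), they have the same trajectory.

Next, put $L_0=\langle c,\cdot\rangle+\frac\Lambda2\sum_iL_i$, and choose $T$ with $L_0+T\ge0$ on $P$. The function

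$$
f_2=|L_0+T|+\frac\Lambda2\sum_{i=1}^m|L_i|
$$

satisfies $f_2\ge f_1+T$, with equality on $P$. On each ball of the trajectory, $f_1$ has a unique minimizer, and that point lies in $P$. It is therefore also the unique minimizer of $f_2$ on that ball. The same comparison applies to the global minimizer. ∎
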